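\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\tail}{\bar\pi_\eta}
\newcommand{\Ren}{\mathrm{D}}

\begin{document}
\title[Tails of Poisson randomized midpoint Langevin Monte Carlo]{A phase transition in the tails of Poisson randomized midpoint Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

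\begin{abstract}
Poisson randomized midpoint Langevin Monte Carlo (PRLMC) samples from $\pi\propto e^{-U}$ on $\R^d$ by correcting an Euler step of size $\eta$ at a random subset of $K$ grid points. Its expected cost stays bounded as $K$ grows. We ask what $K$ does to the tails of the stationary distribution $\pi_\eta$. For $mI\preceq\nabla^2U\preceq LI$ and $\eta\le1/L$ there is a sharp transition. If $\eta L(K-1)<2$, then $\pi_\eta$ is sub-Gaussian, and its R\'enyi divergence from $\pi$ is finite below an explicit order, close to $2/(\eta LK)$. If $\eta m(K-1)>2$, then $\pi_\eta$ has polynomial tails for every such $U$. The exponent lies between those for the Gaussian targets of curvature $L$ and $m$, and we compute their small-step asymptotics. In the Poisson limit $K=\infty$, we also find the exact order of the logarithm of the tail for decreasing step sizes, and for potentials growing like $|x|^\beta$ with $1<\beta<2$. In the latter case, lighter-tailed targets give heavier-tailed samples.
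\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the tails of Markov chains that approximate the Langevin diffusion
\begin{align*}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t,
\end{align*}
whose invariant law is $\pi(\dif x)\propto e^{-U(x)}\dif x$. The Euler scheme for this equation is the unadjusted Langevin algorithm (ULA). Its stationary distribution is biased, but it keeps the light tails of the target. For smooth and strongly convex $U$, Altschuler and Talwar \cite{AT} showed that it is sub-Gaussian, and Vempala and Wibisono \cite{VW} showed that it satisfies a log-Sobolev inequality.

Shen and Lee \cite{SL} reduced the discretization error by evaluating the gradient at one random time in each step. Kandasamy and Nagaraj \cite{KN} made the number of such times random as well. Their scheme, PRLMC, is defined as follows. For an integer $K\ge1$, let $S$ contain each of the points $1/K,\dots,(K-1)/K$ independently with probability $1/K$. (The grid point $0$ would contribute nothing.) We also allow $K=\infty$, in which case $S$ is a Poisson process of rate one on $(0,1)$. With $g=\nabla U$, one step from $x$ is
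\begin{align}\label{step}
X^+=x-\eta g(x)+\eta\sum_{u\in S}\Big[g(x)-g\big(x-u\eta g(x)+\sqrt{2\eta}\,W_u\big)\Big]+\sqrt{2\eta}\,W_1 .
\end{align}
Given $S$, each $W_u$ with $u\in S\cup\{1\}$ has law $\mathcal N(0,uI)$. We treat the following two joint laws:
\begin{itemize}
\item[(I)] the $W_u$ are independent, as in the transition kernel of Shen and Su \cite{SS};
\item[(B)] the $W_u$ are values of one Brownian motion, as in \cite{KN,SN,CCLZ}.
\end{itemize}
We write $(X_n)_{n\ge0}$ for the resulting chain and $Q$ for its kernel. The case $K=1$ is ULA.

Error bounds for PRLMC were proved in relative entropy in \cite{KN}, and in $2$-Wasserstein distance by Srinivasan and Nagaraj \cite{SN}. Shen and Su \cite{SS} constructed its stationary distribution $\pi_\eta$ for small $\eta$, and bounded its second moment and its bias uniformly in $K$. Chen, Chewi, Lu and Zhang \cite{CCLZ} wrote $\pi_\eta$ as a Gaussian scale mixture when $\pi$ is an isotropic Gaussian, and deduced a Wasserstein lower bound, again uniform in $K$. A step uses $2-1/K$ gradients on average. None of these results suggests that a large $K$ does any harm. We ask whether $\pi_\eta$ still has the light tails of $\pi$ when $K$ is large.

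The quadratic case shows why it may not. For $U(x)=\lambda|x|^2/2$, the step \eqref{step} multiplies $x$ by $A_{\eta\lambda}$ and adds noise, where
\begin{align}\label{A}
A_h=1-h+h^2\sigma,\qquad \sigma=\sum_{u\in S}u .
\end{align}
If many midpoints are selected, the correction outweighs the Euler drift and $A_h>1$. Affine recursions of this kind have power tails by the theorems of Kesten \cite{Ke} and Goldie \cite{Go}, and Goldie and Gr\"ubel \cite{GG} treated the borderline case. G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{GSZ} and Hodgkinson and Mahoney \cite{HM} found the same mechanism in stochastic gradient descent.

For nonlinear recursions, \cite{HM} bounds the tail exponent through the Lipschitz constant and the expansion rate of the random map; see also Alsmeyer \cite{Al}. Lipschitz constants are too crude here. Each midpoint adds a difference of two Hessians to the Jacobian of \eqref{step}, which can have size $\eta(L-m)$, whereas it adds at most $\eta^2L^2$ to $A_{\eta L}$. We compare values of the potential instead. Lemma \ref{comp} bounds the increment of every increasing convex function of $U$ by the corresponding increments for the two extreme Gaussian targets, up to a factor that does not depend on $S$. This loses nothing in the exponent.

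Our contributions are as follows.

(1) We bound the tail of $\pi_\eta$ from both sides by powers that are optimal over the class of smooth strongly convex potentials, and we compute the exponents as $\eta\to0$.

(2) We show that $\pi_\eta$ is sub-Gaussian for every potential in the class if and only if $\eta L(K-1)<2$. In that range we find a R\'enyi order below which the bias is finite. For (I) this order is optimal.

(3) For $K=\infty$, we determine the logarithm of the tail up to constant factors for the decreasing-step scheme of \cite{SS}, and for potentials of subquadratic growth.

\medskip
\textbf{Notations.} We set $N=|S|$, $y_+=\max(y,0)$, $\|Y\|_p=(\E|Y|^p)^{1/p}$ and
\[
\tail(r)=\pi_\eta(\{x:|x|>r\}).
\]
For $q>1$, the R\'enyi divergence is $\Ren_q(\mu\|\pi)=\frac1{q-1}\log\int(\dif\mu/\dif\pi)^q\dif\pi$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $U,d,\eta,K$ and the other fixed parameters of a statement, but not on running variables such as $r$. We write $f\asymp f'$ if $cf'\le f\le Cf'$ for all large values of the argument. Statements hold for both (I) and (B) unless one is named.

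Section \ref{main} states the results. Section \ref{const} treats strongly convex potentials with a constant step. Section \ref{pois} treats decreasing steps and subquadratic potentials. The Appendix contains the moment estimates and the asymptotics of the exponent.

\section{Assumptions and Main Results}\label{main}

\begin{assumption}\label{ass}
The potential $U$ is of class $\mathcal C^2$, with $U(0)=0$, $\nabla U(0)=0$ and $mI\preceq\nabla^2U\preceq LI$ for some $0<m\le L$.
\end{assumption}

The conditions at the origin are only a normalization. Put $\kappa=L/m$. For $h\in(0,1]$, define
\begin{align*}
\alpha_K(h)=\sup\{p>0:\E A_h^p<1\}.
\end{align*}
By Lemma \ref{basic}, $A_h$ has all moments and $\alpha_K(h)>2$. The essential supremum of $\sigma$ is $(K-1)/2$, so $\alpha_K(h)$ is finite if and only if $h(K-1)>2$. In that case $p\mapsto\|A_h\|_p$ is continuous and strictly increasing, and it equals $1$ at $p=\alpha_K(h)$.

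We begin with ergodicity and a non-asymptotic moment bound.

\begin{proposition}\label{erg}
Let Assumption \ref{ass} hold, let $h=\eta L\le1$ and let $1\le K\le\infty$. Then PRLMC has a unique stationary distribution $\pi_\eta$, and converges to it geometrically in total variation. If $X_0=x$, $2\le p<\alpha_K(h)$ and $\delta=1-\|A_h\|_p^2$, then
\begin{align*}
\big\|\sqrt{U(X_n)}\big\|_p\le\Big(1-\frac{\delta}{4\kappa}\Big)^n\sqrt{U(x)}+M_p(h),
\end{align*}
where $M_p(h)=\sqrt{d+p}\,\big(\sqrt{2\kappa h/\delta}+4\kappa h^{3/2}\|N\|_p/\delta\big)$.
\end{proposition}

Our main theorem shows that this range of $p$ cannot be enlarged, and that every target produces heavy tails once $K$ is large.

\begin{theorem}\label{power}
Let Assumption \ref{ass} hold, let $\eta L\le1$ and let $1\le K\le\infty$.

(i) If $\eta L(K-1)>2$, then $\tail(r)\le Cr^{-\alpha_K(\eta L)}$ for all $r\ge1$.

(ii) If $\eta m(K-1)>2$, then $\tail(r)\ge cr^{-\alpha_K(\eta m)}$ for all $r\ge1$.

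(iii) Both exponents are attained. If $U$ is quadratic, $\lambda$ is the largest eigenvalue of its Hessian and $\eta\lambda(K-1)>2$, then $\tail(r)\asymp r^{-\alpha_K(\eta\lambda)}$.
\end{theorem}

\begin{corollary}\label{cor}
In case (ii), $\Ren_q(\pi_\eta\|\pi)=\infty$ for every $q>1$, and $\pi_\eta$ satisfies no Poincar\'e inequality. For $K=\infty$ this holds at every step size $\eta\le1/L$.
\end{corollary}

The next theorem covers the remaining values of $K$. When $h(K-1)<2$, put
\begin{align*}
\sigma_*=\frac{K-1}2,\qquad A_*=1-h+h^2\sigma_*,\qquad \theta_*=\frac{1-A_*^2}{2h(1+h^2\sigma_*)}\in(0,1),
\end{align*}
and
\begin{align*}
q_*=\frac1{1-\theta_*}=\frac{2(1+h^2\sigma_*)}{h(2\sigma_*+1+h^2\sigma_*^2)}=\frac{2}{hK}\big(1+O(h)\big).
\end{align*}

\begin{theorem}\label{light}
Let Assumption \ref{ass} hold and let $h=\eta L\le1$.

(i) Suppose that $h(K-1)<2$. For every $\theta\in(0,\theta_*)$, $\pi_\eta$ has a density bounded by $Ce^{-\theta U}$. Hence $\Ren_q(\pi_\eta\|\pi)<\infty$ for $1<q<q_*$. Under (I) and for $U=L|x|^2/2$, this divergence is infinite for $q>q_*$.

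(ii) Suppose that $h(K-1)=2$. Then $\tail(r)\le Ce^{-cr}$. For $U=L|x|^2/2$ we have $-\log\tail(r)\asymp r$.
\end{theorem}

For $K=1$ we get $q_*=2/h$, the value found in \cite{VW} for ULA on a Gaussian target. Thus $K$ grid points divide the critical R\'enyi order by about $K$, until it reaches $1$ at the transition. Beyond the transition, the tail exponent behaves as follows.

\begin{proposition}\label{index}
For all $K$ and all $h\in(0,1]$, $\alpha_K(h)\ge h^{-2}\log(2/h)$. If $h\to0$ and $hK\to\nu\in(2,\infty]$, where $K=\infty$ is allowed, then
\begin{align*}
\alpha_K(h)\sim\frac{1}{1-\sqrt{2/\nu}}\cdot\frac{\log(1/h)}{h^2}.
\end{align*}
\end{proposition}

\begin{remark}
The choice of $K$ of order $1/\eta$ in \cite{KN} is on the scale of the transition. For accuracy $\epsilon$, \cite[Corollary 1]{SN} takes $\eta$ of order $\epsilon^{2/3}$ and $K$ of order $\eta/\epsilon^2$, up to logarithms and factors depending on the target. Then $\eta K\to\infty$, so Corollary \ref{cor} applies for all small $\epsilon$. There is no conflict with the Wasserstein guarantees, because the exponent is large when the step is small.

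We do not track the constants in Theorem \ref{power}. Nor do we identify the exponent for each individual potential; Remark \ref{logistic} does so for one non-Gaussian family.
\end{remark}

\begin{remark}\label{cap}
There is a cheap remedy. For finite $K$, fix an integer $n_0<1/(\eta L)$, and replace $S$ by $\emptyset$ whenever $N>n_0$. This changes a step with probability at most $1/(n_0+1)!$. The upper bounds in Theorem \ref{light} (i) then hold with $\sigma_*=n_0$, by the same proof, however large $K$ is.
\end{remark}

We turn to the decreasing-step scheme of \cite{SS}. Let $Y_0$ be a fixed point of $\R^d$, and obtain $Y_n$ from $Y_{n-1}$ by \eqref{step} with step size $\gamma_n$. In the Poisson limit, no stretched-exponential tail bound holds uniformly in $n$.

\begin{theorem}\label{decr}
Let Assumption \ref{ass} hold and let $K=\infty$. Let $\gamma_n=\gamma n^{-a}$, with $0<a\le1$ and $0<\gamma\le1/L$. Then
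\begin{align*}
-\log\sup_{n\ge1}\PP(|Y_n|>r)\asymp(\log r)^{1+2a}\log\log r .
\end{align*}
\end{theorem}

A related loss of concentration, for stochastic approximation with multiplicative noise, was shown by Chen, Maguluri and Zubeldia \cite{CMZ}.

Finally we consider targets with $-\log\pi(|x|>r)\asymp r^\beta$, such as the one given by $U=(1+|x|^2)^{\beta/2}-1$.

\begin{assumption}\label{ass2}
The potential $U$ is of class $\mathcal C^2$, with $U(0)=0$ and $\nabla U(0)=0$. For some $\beta\in(1,2)$ and $0<m\le L$,
\[
m(1+|x|)^{\beta-2}I\preceq\nabla^2U(x)\preceq L(1+|x|)^{\beta-2}I .
\]
\end{assumption}

\begin{theorem}\label{subq}
Let Assumption \ref{ass2} hold, let $K=\infty$ and let $\eta>0$. Then PRLMC has a unique stationary distribution, and
\begin{align*}
-\log\tail(r)\asymp\Phi(r):=\min\{\Psi(r),\ r^{4-2\beta}\log r\},
\end{align*}
where $\Psi(r)=r(\log r)^{(3-\beta)/2}$ under (I), and $\Psi(r)=(r\log r)^{2/(\beta+1)}$ under (B).
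\end{theorem}

\begin{remark}
The function $\Phi$ decreases as $\beta$ increases, so a lighter-tailed target gives a heavier-tailed $\pi_\eta$. The term $\Psi$ is the cost of reaching distance $r$ in one step from the mode. The other term is the cost of getting there by repeated doubling. Doubling is cheaper when $\beta>3/2$ under (I), and when $\beta>(1+\sqrt5)/2$ under (B).
\end{remark}

\section{Proofs of Proposition \ref{erg} and Theorems \ref{power} and \ref{light}}\label{const}

\subsection{Preliminaries}

The following estimates are proved in Appendix \ref{appA}.

\begin{lemma}\label{basic}
For all $K$, all real $n\ge1$, all $p>0$ and all $h\in(0,1]$,
\begin{gather}
\PP(S=\emptyset)\ge e^{-1},\qquad \PP(N\ge n)\le(e/n)^n,\qquad \|N\|_p\le p/\log(1+p),\label{Nfacts}\\
\E A_h^2<1,\qquad \log\|A_h\|_p\le-h+\tfrac12h^2e^{ph^2}.\label{Afacts}
\end{gather}
\end{lemma}

We use Harris' theorem in the following form.

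\begin{proposition}[see Theorem 1.2 in \cite{HaM}]\label{harris}
Let $P$ be a Markov kernel on $\R^d$. Suppose that for every bounded set $B$ there is a nonzero measure $\mu_B$ with $P(x,\cdot)\ge\mu_B$ for all $x\in B$. Suppose also that $V:\R^d\to[0,\infty)$ has bounded sublevel sets and satisfies $PV\le\lambda V+b$, with $\lambda<1$ and $b<\infty$. Then $P$ has a unique invariant probability measure, and $P^n(x,\cdot)$ converges to it geometrically in total variation for every $x$.
\end{proposition}

Iterating the drift inequality shows that $V$ is integrable under the invariant measure. On $\{S=\emptyset\}$, \eqref{step} is a step of ULA, so
\begin{align}\label{minor}
Q(x,\cdot)\ge e^{-1}\mathcal N(x-\eta g(x),2\eta I).
\end{align}
Hence $Q$ satisfies the first hypothesis of Proposition \ref{harris}, and a stationary distribution charges every nonempty open set.

\subsection{Auxiliary results}

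In the rest of this section, Assumption \ref{ass} holds and $h=\eta L\le1$. We use the standard inequalities
\[
\tfrac m2|x|^2\le U(x)\le\tfrac L2|x|^2,\qquad 2mU\le|g|^2\le2LU .
\]
In particular, $\sqrt U$ is $\sqrt{L/2}$-Lipschitz. Let $T(x)$ be the right-hand side of \eqref{step} with all the $W_u$ set to zero.

\begin{lemma}\label{comp}
Write $g=g(x)$ and $v=U(x)$. For every $S$ and every $z\in\R^d$,
\begin{align}
U(T(x)+z)&\le v+\frac1{2L}\Big[\big(A_{\eta L}|g|+L|z|\big)^2-|g|^2\Big],\label{up}\\
U(T(x))&\ge v+\frac{|g|^2}{2m}\big(A_{\eta m}^2-1\big).\label{low}
\end{align}
For $x\ne0$, put $\rho_\lambda=|g|^2/(2\lambda v)$, so that $1/\kappa\le\rho_L\le1\le\rho_m$. Then every convex nondecreasing $\phi:\R\to\R$ satisfies
\begin{align}\label{cvx}
\rho_m\big[\phi(A_{\eta m}^2v)-\phi(v)\big]\le\phi\big(U(T(x))\big)-\phi(v)\le\rho_L\big[\phi(A_{\eta L}^2v)-\phi(v)\big].
\end{align}
\end{lemma}

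\begin{proof}
We have $g-g(x-u\eta g)=u\eta H_ug$, where $H_u$ is an average of Hessians. So $T(x)-x=-\eta g+\eta^2Hg$, where $H=\sum_{u\in S}uH_u$ is symmetric and $m\sigma I\preceq H\preceq L\sigma I$. For $\lambda\in\{m,L\}$,
\[
g+\lambda(T(x)-x)=\big[(1-\eta\lambda)I+\eta^2\lambda H\big]g .
\]
For $\lambda=L$, the matrix in brackets lies between $0$ and $A_{\eta L}I$. For $\lambda=m$, it is at least $A_{\eta m}I\succeq0$. After completing the square, Taylor's formula reads
\[
\frac{|g+mw|^2-|g|^2}{2m}\le U(x+w)-v\le\frac{|g+Lw|^2-|g|^2}{2L}.
\]
Taking $w=T(x)-x+z$ on the right and $w=T(x)-x$ on the left gives \eqref{up} and \eqref{low}. In particular,
\begin{align}\label{sand}
v+\rho_m(A_{\eta m}^2-1)v\le U(T(x))\le v+\rho_L(A_{\eta L}^2-1)v .
\end{align}
For any $A$, the function $f(t)=\phi(v+t(A^2-1)v)-\phi(v)$ is convex and $f(0)=0$. Thus $f(t)\le tf(1)$ for $0\le t\le1$, and $f(t)\ge tf(1)$ for $t\ge1$. Since $\phi$ is nondecreasing, \eqref{cvx} follows from \eqref{sand}.
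\end{proof}

We now restore the noise. There are random symmetric matrices $mI\preceq H'_u\preceq LI$ such that
\begin{align}\label{noise}
X^+-T(x)=\sqrt{2\eta}\Big(W_1-\eta\sum_{u\in S}H_u'W_u\Big).
\end{align}
Therefore
\begin{align}\label{R}
\Big|\sqrt{U(X^+)}-\sqrt{U(T(x))}\Big|\le R:=\sqrt h\Big(|W_1|+h\sum_{u\in S}|W_u|\Big).
\end{align}
The variable $R$ does not depend on $x$ and has all moments. By \eqref{sand},
\begin{align}\label{crude}
U(T(x))\le\max(1,A_h^2)\,U(x),\qquad U(T(x))\le(1-\eta m)U(x)\ \text{ on }\{S=\emptyset\}.
\end{align}

The proof of the next lemma is given in Appendix \ref{appA}.

\begin{lemma}\label{mom}
Let $p\ge2$, and let $X^+$ be one step from a random point $X\in L^p$ that is independent of $(S,W)$. Put $y=\|\sqrt{U(X)}\|_p$ and $y^+=\|\sqrt{U(X^+)}\|_p$. Then
\begin{align}\label{mom1}
y^+\le\max(1,\|A_h\|_p)\,y+\sqrt{d+p}\,(1+\|N\|_p).
\end{align}
If $\delta=1-\|A_h\|_p^2>0$, then also
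\begin{align}\label{mom2}
\big(y^+-M_p(h)\big)_+\le\Big(1-\frac\delta{4\kappa}\Big)\big(y-M_p(h)\big)_+ .
\end{align}
\end{lemma}

The last lemma expresses the balance of flow across a level of a test function. Estimating invariant tails with nearly harmonic test functions is a classical method; see \cite{MPW}.

\begin{lemma}\label{flux}
Let $X$ have a stationary distribution of $Q$, and let $X^+$ be one step from $X$. Let $F\ge0$ be continuous, of polynomial growth, and with bounded sublevel sets. Put $Z=F(X)$ and $Z^+=F(X^+)$. Then for every $t>0$,
\begin{align}\label{fl}
\E\big[(QF-F)(X);Z\le t\big]=\E\big[(Z^+-t)_+;Z\le t\big]+\E\big[(t-Z^+)_+;Z>t\big].
\end{align}
\end{lemma}

\begin{proof}
By stationarity, the bounded variable $\min(Z^+,t)-\min(Z,t)$ has mean zero. It equals $Z^+-Z-(Z^+-t)_+$ on $\{Z\le t\}$, and $-(t-Z^+)_+$ on $\{Z>t\}$. Every term is integrable, because $QF$ is bounded on bounded sets by \eqref{R} and \eqref{crude}.
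\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{erg}]
The moment bound follows by iterating \eqref{mom2}. For $p=2$ and $n=1$, it gives $QU\le\lambda U+b$ with some $\lambda<1$. Now apply Proposition \ref{harris}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Let $s>1$, and let $\phi$ be locally Lipschitz with $|\phi'(v)|\le C(1+v)^{s-1}$ for almost every $v\ge0$. For $y,y'\ge0$,
\[
|\phi(y^2)-\phi(y'^2)|\le C|y-y'|(1+y+y')^{2s-1}.
\]
So \eqref{R} and \eqref{crude} give, with $v=U(x)$,
\begin{align}\label{err}
\E\big|\phi(U(X^+))-\phi(U(T(x)))\big|\le C(1+v)^{s-1/2}.
\end{align}
In (i) and (ii), we fix $s'$ with $\max(1,s-\frac12)<s'<s$.

(i) Take $s=\alpha_K(\eta L)/2$, so that $\E A_{\eta L}^{2s}=1>\E A_{\eta L}^{2s'}$. Let $\phi(v)=v_+^s+v_+^{s'}$ and $F=\phi\circ U$. The factor $\rho_L$ does not depend on $S$, so \eqref{cvx} and \eqref{err} give
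\[
QF-F\le-\kappa^{-1}\big(1-\E A_{\eta L}^{2s'}\big)v^{s'}+C(1+v)^{s-1/2}\le C .
\]
Thus the left-hand side of \eqref{fl} is at most $C$, uniformly in $t$.

Put $\e=\eta m/2$. The event $\{S=\emptyset,|W_1|\le1\}$ has positive probability. On it, \eqref{R} and \eqref{crude} give $U(X^+)\le(1-\e)U(x)$ for large $|x|$, and hence $F(X^+)\le(1-\e)F(x)$. If moreover $F(x)\le(1+\e)t$, then $t-F(X^+)\ge\e^2t$. For large $t$, the last term of \eqref{fl} therefore yields
\[
\PP\big(t<Z\le(1+\e)t\big)\le C/t .
\]
Summing over the levels $(1+\e)^jt$, $j\ge0$, we obtain $\PP(Z>t)\le C/t$. Since $F(x)\ge c|x|^{2s}$, this proves (i).

(ii) Take $s=\alpha_K(\eta m)/2$.

\textit{Step 1: a subharmonic function.} Let $\phi(v)=v^s-v^{s'}$ for $v\ge1$, and $\phi(v)=0$ for $v\le1$. This function is convex and nondecreasing, and $\phi(v)\ge v^s-v^{s'}$ for all $v\ge0$. Hence, for $v\ge1$,
\[
\E\phi(A_{\eta m}^2v)-\phi(v)\ge\big(1-\E A_{\eta m}^{2s'}\big)v^{s'}>0 .
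\]
Since $\rho_m\ge1$ and $s'>s-\frac12$, \eqref{cvx} and \eqref{err} give a number $v_0>1$ such that $Q(\phi\circ U)\ge\phi\circ U$ on $\{U\ge v_0\}$. Set
\[
F=\big(\phi\circ U-\phi(v_0)\big)_+ .
\]
Then $QF\ge F$ on $\{U\ge v_0\}$. On $\{U<v_0\}$ we have $F=0<QF$, by \eqref{minor}. So the left-hand side of \eqref{fl} is at least $c_0=\E[QF(X);U(X)<v_0]>0$, for every $t>0$. Consequently
\begin{align}\label{c0}
c_0\le\E[Z^+;Z\le t<Z^+]+t\,\PP(Z>t).
\end{align}

\textit{Step 2: a doubling property.} Since $\PP(A_{\eta m}>1)>0$, there are $\e>0$ and $R_0<\infty$ such that $\{A_{\eta m}^2\ge1+2\e,\ R\le R_0\}$ has positive probability. On this event, \eqref{sand} and \eqref{R} give $U(X^+)\ge(1+\e)U(x)$ for large $|x|$. The function $F$ is a convex nondecreasing function of $U$ that vanishes at $0$, so $F(X^+)\ge(1+\e)F(x)$ as well. By stationarity,
\[
\PP\big(Z>(1+\e)t\big)\ge c\,\PP(Z>t)\quad\text{for large }t .
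\]
All these probabilities are positive. It follows that $\PP(1+Z>t)\le C\,\PP(1+Z>2t)$ for all $t>0$. Iterating, we find $k<\infty$ such that
\begin{align}\label{doub}
\PP(1+Z>t/w)\le Cw^k\,\PP(Z>t),\qquad t\ge1,\ w\ge1 .
\end{align}

\textit{Step 3: the overshoot.} The ratio of $1+F$ to $(1+\sqrt U)^{2s}$ is bounded above and below. So \eqref{R} and \eqref{crude} give $Z^+\le\Xi(1+Z)$, where $\Xi=C(1+A_h+R)^{2s}\ge1$ is independent of $X$ and has all moments. By \eqref{doub}, for $t\ge1$,
\[
\E[Z^+;Z\le t<Z^+]\le2t\,\E[\Xi;1+Z>t/\Xi]\le Ct\,\E[\Xi^{k+1}]\,\PP(Z>t).
\]
Together with \eqref{c0}, this gives $\PP(Z>t)\ge c/t$. Since $F(x)\le C|x|^{2s}$, (ii) follows.

(iii) The upper bound is (i) with $L=\lambda$. The coordinate of the chain along a top eigenvector is a one-dimensional PRLMC with $m=L=\lambda$. Applying (ii) to it gives the lower bound.
\end{proof}

\begin{remark}\label{logistic}
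Suppose in addition that $\nabla U(x)-\lambda x$ is bounded, as for logistic regression with an isotropic Gaussian prior. Then the step differs by at most $C(1+N)$ from the step for $U_0=\lambda|x|^2/2$. So \eqref{R} holds with $U_0$ and its map $T$, once $R$ is increased by $C(1+N)$. Running the proofs of (i) and (ii) with functions of $U_0$ gives $\tail(r)\asymp r^{-\alpha_K(\eta\lambda)}$ whenever $\eta\lambda(K-1)>2$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\Ren_q(\pi_\eta\|\pi)<\infty$, H\"older's inequality gives $\tail(r)\le C\pi(|x|>r)^{1-1/q}\le Ce^{-cr^2}$. A Poincar\'e inequality gives $\tail(r)\le Ce^{-cr}$, by the theorem of Gromov and Milman \cite{GM}. Both bounds contradict Theorem \ref{power} (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{light}]
Here $K$ is finite. Let $G=(G_1,\dots,G_K)$ be a standard Gaussian vector in $(\R^d)^K$, independent of $S$. We may take $W_{i/K}=\sqrt{i/K}\,G_i$ under (I), and $W_{i/K}=K^{-1/2}(G_1+\dots+G_i)$ under (B).

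(i) We claim that $z=X^+-T(x)$ satisfies, for every value of $S$ and $G$,
\begin{align}\label{zb}
|z|^2\le2\eta(1+h^2\sigma_*)|G|^2 .
\end{align}
Under (I), this follows from \eqref{noise} and the Cauchy--Schwarz inequality. Under (B),
\[
z=\sqrt{2\eta/K}\sum_{i=1}^K\Big(I-\eta\sum_{u\in S,\,u\ge i/K}H'_u\Big)G_i .
\]
Each matrix here has norm at most $1$, because $hN\le2$. So $|z|^2\le2\eta|G|^2$, which proves the claim.

Let $\varrho=A_*^2+2\theta h(1+h^2\sigma_*)$. Then $\varrho<1$, since $\theta<\theta_*$. By \eqref{zb} and the Cauchy--Schwarz inequality,
\[
(A_*|g|+L|z|)^2\le\varrho\big(|g|^2+L|G|^2/\theta\big).
\]
Insert this in \eqref{up}, and use $A_h\le A_*$ and $|g|^2\ge2mU$. For every value of $S$ and $G$, we obtain
\begin{align}\label{path}
\theta U(X^+)\le\Big(1-\frac{1-\varrho}\kappa\Big)\theta U(x)+\frac\varrho2|G|^2 .
\end{align}
Since $\E e^{\varrho|G|^2/2}<\infty$, it follows that $Qe^{\theta U}\le\frac12e^{\theta U}+C$. Hence $\int e^{\theta U}\dif\pi_\eta<\infty$.

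No midpoint uses $G_K$. So $X^+=Y+bG_K$, where $b>0$ is a constant and $Y$ depends only on $x,S,G_1,\dots,G_{K-1}$. Therefore $Q(x,\cdot)$ has the density $y\mapsto C\,\E\exp(-|y-Y|^2/(2b^2))$. Applying \eqref{path} with $G_K=(y-Y)/b$ gives
\[
-\frac{|y-Y|^2}{2b^2}\le\theta U(x)-\theta U(y)+\frac\varrho2\sum_{i<K}|G_i|^2 .
\]
So this density is at most $Ce^{\theta U(x)-\theta U(y)}$. Integrating over $x\sim\pi_\eta$ proves the density bound. If $q<q_*$, we can choose $\theta<\theta_*$ with $q(1-\theta)<1$. Then
\[
\int(\dif\pi_\eta/\dif\pi)^q\dif\pi\le C\int e^{-(1-q(1-\theta))U(y)}\dif y<\infty .
\]

Now let $U=L|x|^2/2$ and assume (I). Given $S$, the law of $X^+$ is $\mathcal N(A_hx,2\eta(1+h^2\sigma)I)$. Start from $X_0\sim\pi_\eta$. With positive probability, $|X_0|\le1$ and all grid points are selected in each of the first $n$ steps. On that event, the law of $X_n$ given $X_0$ is $\mathcal N(A_*^nX_0,w_nI)$, where $w_n=(1-A_*^{2n})/(L\theta_*)$. Given $\theta>\theta_*$, choose $n$ with $1/w_n<L\theta$. Then the density of $\pi_\eta$ is at least
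\[
c\exp\big(-(|y|+1)^2/(2w_n)\big)\ge c\,e^{-\theta U(y)} .
\]
For $q>q_*$ we may take $\theta=1-1/q$, and the R\'enyi integral diverges.

(ii) Now $A_h\le1$, and $R$ has all exponential moments because $K$ is finite. By \eqref{R} and \eqref{crude},
\[
Qe^{t\sqrt U}\le\E[e^{tR};S\ne\emptyset]\,e^{t\sqrt U}+\E[e^{tR}]\,e^{t\sqrt{(1-\eta m)U}} .
\]
For small $t>0$, the first expectation is less than $1$. Proposition \ref{harris} then applies with $V=e^{t\sqrt U}$, and the upper bound follows.

Let $U=L|x|^2/2$, $X_0\sim\pi_\eta$ and $n=\lceil r\rceil$. With probability $K^{-(K-1)n}$, all grid points are selected in each of the first $n$ steps. Every multiplier then equals $1$. So $X_n=X_0+\sqrt{nw}\,\xi$, where $w>0$ is a constant and $\xi$ is a standard Gaussian vector independent of $X_0$. Projecting on the direction of $X_0$ gives, for large $r$,
\[
\tail(r)\ge K^{-(K-1)n}\,\PP\big(\xi_1>r/\sqrt{nw}\big)\ge e^{-Cr}.\qedhere
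\]
\end{proof}

\section{Tails in the Poisson limit}\label{pois}

Throughout this section, $K=\infty$.

\subsection{An auxiliary result}

All the lower bounds come from one family of events. For an integer $n\ge2$ and $w\in\R^d$, let
\[
E(n,w)=\big\{N=n,\ S\subset[\tfrac12,1),\ |W_u-w|\le1\text{ for all }u\in S\cup\{1\}\big\}.
\]

\begin{lemma}\label{kick}
(i) There is a constant $C$, depending only on $d$, such that
\[
-\log\PP(E(n,w))\le
\begin{cases}
C(n\log n+n|w|^2)&\text{under (I)},\\
C(n\log n+|w|^2)&\text{under (B)}.
\end{cases}
\]

(ii) Let $g=g(x)\neq0$. Suppose that $0\preceq\mu I\preceq\nabla^2U\preceq\Lambda I$ on the ball of radius $\eta|g|+\sqrt{2\eta}$ around $x$. Then, on $E(n,0)$,
\begin{align}\label{kk}
|X^+|\ge n\eta\big(\tfrac12\eta\mu|g|-\Lambda\sqrt{2\eta}\big)-|x|-\eta|g|-\sqrt{2\eta}.
\end{align}
\end{lemma}

\begin{proof}
(i) The conditions on $S$ have probability $e^{-1}2^{-n}/n!$. Under (I), the $n+1$ remaining conditions are independent given $S$, and each has probability at least $ce^{-C|w|^2}$. Under (B), it suffices that $|W_{1/2}-w|\le\frac12$ and $\sup_{1/2\le u\le1}|W_u-W_{1/2}|\le\frac12$. This has probability at least $ce^{-C|w|^2}$.

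(ii) Take the inner product of \eqref{step} with $g/|g|$. For $u\ge\frac12$, the vector $g-g(x-u\eta g)$ contributes at least $\frac12\eta\mu|g|$. The noise in that midpoint changes the contribution by at most $\Lambda\sqrt{2\eta}$.
\end{proof}

\subsection{Proof of Theorem \ref{decr}}

\textit{Upper bound on the tail.} Let $p$ be large, and put
\[
h_k=\gamma_kL\le k^{-a},\qquad y_k=\|\sqrt{U(Y_k)}\|_p,\qquad k_p=\big\lceil(4p/\log p)^{1/(2a)}\big\rceil .
\]
Constants below do not depend on $k$ or $p$. For $k>k_p$,
\[
h_k^{-2}\log(1/h_k)\ge\frac{2p}{\log p}\log\frac{4p}{\log p}\ge p .
\]
Then \eqref{Afacts} gives $\|A_{h_k}\|_p^2\le e^{-h_k}\le1-h_k/2$. So $M_p(h_k)\le Cp^{3/2}$, and \eqref{mom2} gives $y_k\le\max(y_{k-1},Cp^{3/2})$.

For $k\le k_p$, \eqref{Nfacts} gives $\|A_{h_k}\|_p\le1+h_k^2\|N\|_p\le2(k_p/k)^{2a}$. By \eqref{mom1},
\[
y_k\le2(k_p/k)^{2a}y_{k-1}+Cp^{3/2}.
\]
Since $\prod_{k\le k_p}(k_p/k)\le e^{k_p}$, we conclude that
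\[
\sup_n\|Y_n\|_p\le C(2e^{2a})^{k_p}\big(y_0+k_pp^{3/2}\big)\le\exp\big(C(p/\log p)^{1/(2a)}\big).
\]
Take $p=\e(\log r)^{2a}\log\log r$. If $\e$ is small and $r$ is large, the right-hand side is at most $\sqrt r$. Markov's inequality gives $\sup_n\PP(|Y_n|>r)\le r^{-p/2}$, as required.

\textit{Lower bound on the tail.} Apply \eqref{kk} with $\eta=\gamma_k$, $\mu=m$, $\Lambda=L$ and $n=n_k=\lceil20/(\gamma_km)^2\rceil$. Suppose that $|x|\ge C_0\gamma_k^{-1/2}$, where $C_0=4\sqrt2L/m^2$. Then the bracket in \eqref{kk} is at least $\gamma_km^2|x|/4$, and each of the last three terms has size at most $|x|$. So $|X^+|\ge2|x|$ on $E(n_k,0)$.

Choose $r_0\ge1$ with $2^{k-2}r_0\ge C_0\gamma_k^{-1/2}$ for all $k\ge2$. By \eqref{minor}, $\PP(|Y_1|\ge r_0)>0$. If $|Y_1|\ge r_0$ and $E(n_k,0)$ occurs at step $k$ for each $2\le k\le n$, then $|Y_n|\ge2^{n-1}$. By Lemma \ref{kick} (i),
\[
\PP(|Y_n|\ge2^{n-1})\ge c\exp\Big(-C\sum_{k=2}^nk^{2a}\log k\Big)\ge c\exp\big(-Cn^{1+2a}\log n\big).
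\]
Taking $n=\lceil\log_2r\rceil+2$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{subq}}

The integral of $(1+|\cdot|)^{\beta-2}$ over a segment of length $\ell$ is at most $\int_{-\ell/2}^{\ell/2}|t|^{\beta-2}\dif t$. So Assumption \ref{ass2} gives
\begin{align}\label{hold}
|g(x)-g(y)|\le C|x-y|^{\beta-1},\qquad\text{and}\qquad\langle g(x),x\rangle\ge c|x|^\beta\ \text{ for }|x|\ge1 .
\end{align}
In particular, $|g(x)|\asymp|x|^{\beta-1}$.

For large $r$, both $\Phi$ and $\Psi$ have the form $r^b(\log r)^{b'}$, with $0<b'\le1$ and $2-\beta<b\le1$. Here we use $2/(\beta+1)>2-\beta$, which holds because $\beta>1$. We redefine $\Phi$ to be constant on an initial interval, so that it is continuous and nondecreasing on $[0,\infty)$.

\textit{Step 1: the midpoint noise.} Let $J=\sum_{u\in S}|W_u|^{\beta-1}$. We claim that, for large $s$,
\begin{align}\label{J}
\PP(|W_1|+N+J>s)\le e^{-c\Psi(s)} .
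\end{align}
The variables $|W_1|$ and $N$ satisfy such a bound because $\Psi(s)\le s\log s$. It remains to treat $J$.

Under (I), Young's inequality gives $\theta|W_u|^{\beta-1}\le|W_u|^2/4+C_1\theta^{2/(3-\beta)}$ for $\theta>0$. Hence
\[
\log\E e^{\theta J}=\int_0^1\big(\E e^{\theta|W_u|^{\beta-1}}-1\big)\dif u\le2^{d/2}\exp\big(C_1\theta^{2/(3-\beta)}\big).
\]
The choice $\theta=(\log s/(2C_1))^{(3-\beta)/2}$ gives $\PP(J>s)\le\exp(-\theta s+2^{d/2}\sqrt s)$, which suffices.

Under (B), put $t=\Psi(s)/2$. Outside an event of probability at most $Ce^{-ct}$, we have $N\le t/\log t$ and $\sup_{u\le1}|W_u|\le\sqrt t$. Then $J\le t^{(\beta+1)/2}/\log t\le s$ for large $s$. This proves \eqref{J}.

\textit{Step 2: a Lyapunov function.} Let $r=|x|\ge r_1$, where $r_1$ is large. By \eqref{hold}, there is $c_0>0$ such that $|x-\eta g(x)|\le r-2s_0$, where $s_0=c_0r^{\beta-1}$. The Hessian bound gives $|g(x)-g(x-u\eta g(x))|\le Cr^{2\beta-3}$. Using \eqref{hold} for the noise in the midpoints, we obtain
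\begin{align}\label{Zeta}
|X^+|\le r-2s_0+\zeta,\qquad\zeta=C_2\big(|W_1|+J+Nr^{2\beta-3}\big).
\end{align}
Set $\omega(s)=s\,\Phi(r+s)/(r+s)$, which is continuous and increases to infinity. We claim that, with $c_1$ independent of $r$,
\begin{align}\label{Zt}
\PP(\zeta>s)\le2e^{-c_1\omega(s)}\qquad\text{for }s\ge s_0 .
\end{align}
For such $s$ we have $\log s\ge c\log(r+s)$. Since $b\le1$, this gives
\[
\Psi(s)\ge cs\Psi(r+s)/(r+s)\ge c\,\omega(s).
\]
So \eqref{J} controls $|W_1|+J$. Next let $n=sr^{3-2\beta}/(2C_2)$. We have $n\ge cr^{2-\beta}$ and $n\ge cs/r$, whence $\log n\ge c\log(r+s)$. Therefore
\[
n\log n\ge cs\min\{1,(r+s)^{3-2\beta}\}\log(r+s)\ge c\,\omega(s).
\]
The bound \eqref{Nfacts} on $\PP(N\ge n)$ now completes the proof of \eqref{Zt}.

The function $\Phi(t)/t^2$ is decreasing for large $t$, so $\Phi(r+s)-\Phi(r)\le2\omega(s)$. Let $V(x)=e^{\e\Phi(|x|)}$, with $0<\e\le c_1/4$. We split the expectation according to whether $\zeta\le s_0$. By \eqref{Zeta} and \eqref{Zt}, for $r\ge r_1$,
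\begin{align*}
\frac{QV(x)}{V(x)}&\le e^{-\e[\Phi(r)-\Phi(r-s_0)]}+\E\big[e^{c_1\omega(\zeta)/2};\zeta>s_0\big]\\
&\le e^{-\e[\Phi(r)-\Phi(r-s_0)]}+4e^{-c_1\omega(s_0)/2}.
\end{align*}
Both $\Phi(r)-\Phi(r-s_0)$ and $\omega(s_0)$ are of order $r^{\beta-2}\Phi(r)$, which tends to infinity because $b>2-\beta$. So the ratio is at most $5$, and it tends to $0$ as $r\to\infty$.

The radius $r_1$ does not depend on $\e$. For $|x|\le r_1$ we have $|X^+|\le C(1+|W_1|+N+J)$. By \eqref{J}, $QV$ is bounded on this ball if $\e$ is small. Thus $QV\le\frac12V+C$. Proposition \ref{harris} gives a unique $\pi_\eta$, and Markov's inequality gives $\tail(r)\le Ce^{-\e\Phi(r)}$.

\textit{Step 3: one jump from the mode.} Let $|x|\le1$ and let $|w|$ be large. On $E(n,w)$, every midpoint lies within distance $C$ of $\sqrt{2\eta}\,w$. Take the inner product of \eqref{step} with $-w/|w|$ and use \eqref{hold}. This gives
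\[
|X^+|\ge cn|w|^{\beta-1}-C|w| .
\]
Choose $|w|=\sqrt{\log r}$ under (I), and $|w|=(r\log r)^{1/(\beta+1)}$ under (B). In both cases $|w|=o(r)$. So $|X^+|>r$ if $n=\lceil Cr|w|^{1-\beta}\rceil$ with $C$ large. For these choices, Lemma \ref{kick} (i) gives $\PP(E(n,w))\ge e^{-C\Psi(r)}$. Since $\pi_\eta$ is stationary and charges the unit ball, $\tail(r)\ge ce^{-C\Psi(r)}$.

\textit{Step 4: repeated doubling.} Let $r<|x|\le2r$, with $r$ large. Then \eqref{kk} applies with $\mu$ and $\Lambda$ of order $r^{\beta-2}$, and $|g|$ of order $r^{\beta-1}$. On $E(n,0)$, it gives $|X^+|\ge cnr^{2\beta-3}-3r$. This exceeds $2r$ if $n=\lceil Cr^{4-2\beta}\rceil$ with $C$ large. By stationarity and Lemma \ref{kick} (i),
\[
\tail(2r)\ge\e_r\big(\tail(r)-\tail(2r)\big),\qquad\e_r=\exp(-Cr^{4-2\beta}\log r).
\]
Hence $\tail(2r)\ge\frac12\e_r\tail(r)$. Iterate this along dyadic radii. Since $4-2\beta>0$, the sum of the exponents is at most a constant times the last one. As $\tail$ is monotone, $\tail(r)\ge\exp(-Cr^{4-2\beta}\log r)$ for all large $r$.

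Steps 3 and 4 together give $-\log\tail(r)\le C\Phi(r)$ for large $r$.\qed

\appendix

\section{Proofs of Lemmas \ref{basic} and \ref{mom}}\label{appA}

\begin{proof}[Proof of Lemma \ref{basic}]
The probability that $S$ is empty is $(1-1/K)^{K-1}\ge e^{-1}$ for finite $K$, and $e^{-1}$ for $K=\infty$. For nondecreasing $f\ge0$,
\begin{align}\label{lap}
\log\E\exp\Big(\sum_{u\in S}f(u)\Big)\le\int_0^1\big(e^{f(u)}-1\big)\dif u .
\end{align}
For $K=\infty$ this is an identity. For finite $K$, use $\log(1+t)\le t$ and compare the left Riemann sum with the integral.

In particular, $\E e^{tN}\le\exp(e^t-1)$ for $t\ge0$. The choice $t=\log n$ gives the tail bound. The choice $t=\log(1+p)$, together with $N^p\le(p/(et))^pe^{tN}$, gives the bound on $\|N\|_p$.

Since $\E\sigma\le\frac12$ and $\operatorname{Var}\sigma\le\frac13$, we have $\E A_h^2\le(1-h/2)^2+h^2/3<1$. Finally, \eqref{lap} and $e^{tu}-1\le tue^t$ give $\log\E e^{t\sigma}\le te^t/2$. Apply this with $t=ph^2$ to the inequality $A_h^p\le\exp(-ph+ph^2\sigma)$.
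\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
Put $s=p/2\ge1$, $\delta=1-\|A_h\|_p^2$ and $\lambda=\max(1-\delta/\kappa,1-\delta)$. By \eqref{sand} and Minkowski's inequality, $\|U(T(x))\|_s\le(1-\rho_L\delta)U(x)\le\lambda U(x)$ for $x\ne0$. Also $T(0)=0$. Hence $\|U(T(X))\|_s\le\lambda y^2$.

For $\e>0$, the bounds $\Delta U\le Ld$ and $|g|^2\le2LU$ give
\[
\Delta(\e+U)^s\le sL(d+p)(\e+U)^{s-1}.
\]
Let $B$ be a Brownian motion independent of $T(X)$, and put $f(t)=\E(\e+U(T(X)+\sqrt2B_t))^s$. By It\^o's formula and Jensen's inequality, $f'\le sL(d+p)f^{1-1/s}$. Integrate up to time $\eta$ and let $\e\to0$. Since $W_1$ is independent of $T(X)$, we get
\[
\big\|U\big(T(X)+\sqrt{2\eta}\,W_1\big)\big\|_s\le\lambda y^2+h(d+p).
\]
The same computation for $|x|^2$, started at $0$, gives $\|W_1\|_p\le\sqrt{d+p}$. Conditioning on $S$, we deduce that $\|\sum_{u\in S}|W_u|\|_p\le\sqrt{d+p}\,\|N\|_p$. By \eqref{noise} and the Lipschitz bound on $\sqrt U$,
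\[
y^+\le\sqrt{\lambda y^2+h(d+p)}+h^{3/2}\sqrt{d+p}\,\|N\|_p .
\]
This implies \eqref{mom1}.

If $\delta>0$, put $\e=\delta/\kappa$, $M=M_p(h)$ and $\bar y=\max(y,M)$. Then $\lambda=1-\e$ and $h(d+p)\le\e\bar y^2/2$, and the last term above is at most $\e M/4$. So $y^+\le(1-\e/4)\bar y+\e M/4$, which is \eqref{mom2}.
\end{proof}

\section{Proof of Proposition \ref{index}}

The first assertion follows from \eqref{Afacts}. It also gives the asymptotic lower bound on $\alpha_K(h)$ when $\nu=\infty$.

Put $\ell=\log(1/h)$, fix $\tau>1$, and let
\[
p=\tau\ell/h^2,\qquad\Gamma_h=(h/\ell)\log\E A_h^p .
\]
If $\Gamma_h<0$ then $\alpha_K(h)\ge p$, and if $\Gamma_h>0$ then $\alpha_K(h)\le p$. We will use the following observation. Suppose that $h\sigma\ge y-o(1)$ on an event of probability at least $\exp(-(j+o(1))\ell/h)$, where $y$ and $j$ are constants. On this event, $p\log A_h\ge\tau(y-1-o(1))\ell/h$. Therefore
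\begin{align}\label{ld}
\liminf\Gamma_h\ge\tau(y-1)-j .
\end{align}

\textit{The case $\nu<\infty$.} Here $\log K\sim\ell$. From $A_h\le e^{-h+h^2\sigma}$ we get
\begin{align*}
\log\E A_h^p&\le-\frac{\tau\ell}h+\sum_{i=1}^{K-1}\log\big(1+K^{-1}e^{\tau\ell i/K}\big)\\
&\le-\frac{\tau\ell}h+K\log2+K\int_0^1(\tau\ell u-\log K)_+\,\dif u .
\end{align*}
With $b=1-1/\tau$, this gives $\limsup\Gamma_h\le\tau(\nu b^2/2-1)$.

Conversely, all grid points in $[1-b,1)$ are selected with probability at least $K^{-bK}$. So \eqref{ld} applies with $j=\nu b$ and $y=\nu(b-b^2/2)$, and it gives $\liminf\Gamma_h\ge\tau(\nu b^2/2-1)$. This common value changes sign at $\tau=(1-\sqrt{2/\nu})^{-1}$, as claimed.

\textit{The case $\nu=\infty$.} Choose $b\in(0,1)$ with $\tau(1-b)>1$. Then choose $j$ with $j(\tau(1-b)-1)>\tau$, and put $n=\lceil j/h\rceil$. For small $h$, the probability that $S$ has exactly $n$ points in $[1-b,1)$ is at least $e^{-1}(b/(2n))^n$. For $K=\infty$ this is clear. For finite $K$, the interval contains $k=\lfloor bK\rfloor\ge n$ grid points, and the probability is
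\[
\binom kn K^{-n}(1-1/K)^{k-n}\ge e^{-1}\Big(\frac k{nK}\Big)^n .
\]
So \eqref{ld} applies with this $j$ and with $y=j(1-b)$, and it gives $\liminf\Gamma_h>0$. Since $\tau>1$ was arbitrary, the claim follows.\qed

\begin{thebibliography}{99}

\bibitem{Al} G. Alsmeyer. On the stationary tail index of iterated random Lipschitz functions. \emph{Stochastic Process. Appl.} 126 (2016), 209--233.

\bibitem{AT} J. M. Altschuler and K. Talwar. Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.

\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

\bibitem{CMZ} Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. \emph{Ann. Appl. Probab.} 35 (2025).

\bibitem{Go} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1 (1991), 126--166.

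\bibitem{GG} C. M. Goldie and R. Gr\"ubel. Perpetuities with thin tails. \emph{Adv. in Appl. Probab.} 28 (1996), 463--480.

\bibitem{GM} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105 (1983), 843--854.

\bibitem{GSZ} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu. The heavy-tail phenomenon in SGD. arXiv:2006.04740.

\bibitem{HaM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{HM} L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. arXiv:2006.06293.

\bibitem{KN} S. Kandasamy and D. Nagaraj. The Poisson midpoint method for Langevin dynamics: provably efficient discretization for diffusion models. arXiv:2405.17068.

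\bibitem{Ke} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131 (1973), 207--248.

\bibitem{MPW} M. Menshikov, S. Popov and A. Wade. \emph{Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems}. Cambridge Tracts in Mathematics 209, Cambridge University Press.

\bibitem{SL} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{Advances in Neural Information Processing Systems} 32 (2019).

\bibitem{SS} T. Shen and Z. Su. Non-asymptotic analysis of Poisson randomized midpoint Langevin Monte Carlo. arXiv preprint, November 2025.

\bibitem{SN} R. Srinivasan and D. Nagaraj. Poisson midpoint method for log concave sampling: beyond the strong error lower bounds. arXiv:2506.07614.

\bibitem{VW} S. S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. arXiv:1903.08568v4.

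\end{thebibliography}

\end{document}
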